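\documentclass[aps,pra,amsfonts,amssymb]{revtex4}
\usepackage{amsmath}
\begin{document}

\def\Tr{\mathrm{tr}\,}
\def\Rea{\mathrm{Re}\,}

\title{A short proof of the Gill--Massar inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Gill--Massar inequality $\Tr H^{-1}I^N\le N(d-1)$ limits the Fisher
information that can be extracted from $N$ copies of a $d$-dimensional
quantum state. It holds for all measurements when the state is pure, and
for separable measurements when it is mixed. We derive both statements
from one identity, which expresses the slack in the inequality through
the mean of a square. The identity is a three-line computation on product
vectors. It also covers pure states, because there an entangled vector
can be replaced by a product vector without changing any quantity
involved. No special basis or parametrization is needed, nor monotonicity
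of the Fisher information, nor a reduction to one copy. The same identity
shows that the constant is sharp and explains how a collective
measurement can exceed it.
\end{abstract}

\maketitle

\section{Introduction}

When a quantum state depends on several unknown parameters, the best
measurements for the different parameters are usually incompatible.
Precision in one of them must then be paid for in the others. The main
result of Gill and Massar \cite{GM} quantifies this trade-off. If $I^N$
is the Fisher information of a measurement on $N$ copies of a
$d$-dimensional state, and $H$ is the quantum information matrix of one
copy, then
\begin{equation}
\Tr H^{-1}I^N\le N(d-1).
\label{central}
\end{equation}
The measurement may be arbitrary if the state is pure. If the state is
mixed, the measurement is required to be separable.

The original proof first refines the measurement and enlarges the model
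to a maximal set of parameters. It then carries out three calculations in
adapted bases: for $N$ copies of a pure state, for one copy of a mixed
state, and for $N$ copies of a mixed state. Yamagata \cite{Yamagata} later
obtained the case $N=1$ in a few lines from Bessel's inequality. To reach
the full theorem from there one still needs two further arguments, one
for separable measurements and one for collective measurements on pure
states.

Here we prove the full theorem with a single computation. It involves one
operator $K$ on the $N$ copies, whose trace is $N^2+N(d-1)$.

\begin{itemize}
\item
For a measurement element proportional to a product projector, expanding
a square bounds its contribution to (\ref{central}) by a linear
expression involving $K$.

\item
For a pure state, this bound depends only on a part of the vector that is
always shared by some product vector. Entanglement therefore plays no role.

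\item
Adding the bounds over all outcomes leaves only the trace of $K$.
\end{itemize}

Sections \ref{CR} and \ref{Results} give the definitions and statements.
The proof occupies sections \ref{prelim}--\ref{sum}, and section
\ref{Comp} compares it with earlier work.

\section{Classical and quantum Cram\'er-Rao bounds}\label{CR}

Let $\rho(\theta)$ be a density matrix on $\mathbb C^d$, differentiable in
a parameter $\theta$ that ranges over an open subset of $\mathbb R^m$. We
work at a fixed $\theta$ and omit it from the notation. We write
$\rho^N=\rho^{\otimes N}$, and a subscript $,i$ denotes
$\partial/\partial\theta_i$.

A measurement on the $N$ copies is a POVM $(M_\xi)$, so that $M_\xi\ge0$
and $\sum_\xi M_\xi=\openone$. Outcomes are taken to be discrete until the
end of section \ref{sum}. The outcome probabilities, their gradients and
the Fisher information are
\begin{equation}
p_\xi=\Tr\rho^NM_\xi,\qquad
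(\nabla p_\xi)_i=\Tr\rho^N_{,i}M_\xi,\qquad
I^N=\sum_{\xi:\,p_\xi>0}\frac{\nabla p_\xi\,\nabla p_\xi^\top}{p_\xi}.
\end{equation}
The classical Cram\'er-Rao inequality \cite{Cramer} states that if an
unbiased estimator of $\theta$ has finite mean quadratic error matrix
$V^N$, then $V^N$ is invertible and
\begin{equation}
(V^N)^{-1}\le I^N.
\label{cr}
\end{equation}

The symmetric logarithmic derivatives are Hermitian solutions $\lambda_i$
of $\rho_{,i}=(\lambda_i\rho+\rho\lambda_i)/2$. They exist for $\rho$ of
any rank, since positivity of $\rho(\theta)$ forces
$\langle x|\rho_{,i}|x\rangle=0$ on the kernel of $\rho$. Helstrom's
quantum information matrix \cite{Helstrom} is
$H_{ij}=\Rea\Tr\rho\lambda_i\lambda_j$. As in \cite{GM}, it is assumed
invertible. The definition of $\lambda_i$ gives
\begin{equation}
\Rea\Tr\rho\lambda_iA=\Tr\rho_{,i}A\quad\text{for Hermitian }A,
\qquad\text{and in particular}\qquad \Tr\rho\lambda_i=0.
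\label{sld}
\end{equation}

Following \cite{GM}, a POVM is called {\it nonentangled\/} if each $M_\xi$
is a sum of operators $|v\rangle\langle v|$ with $v$ a product vector
$x_1\otimes\dots\otimes x_N$. This includes every {\it separable\/}
measurement, in which the particles are measured one at a time, adaptively
and possibly repeatedly. Indeed each branch of such a procedure has a
tensor product as its Kraus operator.

\section{Results}\label{Results}

The theorems are those of Gill and Massar, with their numbering.

\bigskip

\noindent{\bf Theorem I:\/}
If $\rho$ is pure, then every POVM on the $N$ copies satisfies
(\ref{central}).

\bigskip

\noindent{\bf Theorem II:\/}
If $\rho$ has any rank, then every nonentangled POVM on the $N$ copies,
and so every separable measurement, satisfies (\ref{central}).

\bigskip

In both cases (\ref{cr}) turns the result into the bound
$\Tr H^{-1}(NV^N)^{-1}\le d-1$ for unbiased estimators. The proof will
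also show that the constant in (\ref{central}) is sharp, and that the
restriction in Theorem II cannot be dropped:

\bigskip

\noindent{\bf Theorem III:\/}
There is a collective measurement on two copies of a mixed qubit state
that violates (\ref{central}).

\section{Proof of the inequality}\label{Central}

\subsection{Preliminary definitions}\label{prelim}

Let $R_l=\rho\otimes\dots\otimes\openone\otimes\dots\otimes\rho$, with the
identity in position $l$. Let $S_{kl}$ exchange particles $k$ and $l$,
with $S_{ll}=\openone$. Define
\begin{equation}
K=\sum_{k,l=1}^N S_{kl}R_l .
\end{equation}
This operator is Hermitian because $R_lS_{kl}=S_{kl}R_k$. A term with
$k=l$ has trace $d$, and a term with $k\ne l$ has trace $\Tr\rho=1$. Hence
\begin{equation}
\Tr K=Nd+N(N-1)=N^2+N(d-1).
\label{trK}
\end{equation}
For $s\in\mathbb R^m$ put
\begin{equation}
Q(s)=K-2\sum_i s_i\,\rho^N_{,i}+(s^\top Hs-N^2)\,\rho^N .
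\end{equation}

\bigskip

\noindent{\bf Lemma:\/}
For every $s$ we have $\langle v|Q(s)|v\rangle\ge0$ whenever $v$ is a
product vector. If $\rho$ is pure, this holds for all $v$.

\bigskip

In either class the vectors with $\langle v|\rho^N|v\rangle>0$ are dense.
By continuity and scaling it is enough to prove the lemma when
$\langle v|\rho^N|v\rangle=1$.

\subsection{Product vectors}\label{product}

Write $v=x_1\otimes\dots\otimes x_N$, with the factors scaled so that
$\langle x_k|\rho|x_k\rangle=1$ for each $k$. On $\mathbb C^d$ define the
Hermitian matrices
\[
B=\sum_k|x_k\rangle\langle x_k|,\qquad
L=N\openone+\sum_i s_i\lambda_i .
\]
Using (\ref{sld}) we find
\begin{align*}
\Tr\rho B^2
 &=\sum_{k,l}\langle x_l|\rho|x_k\rangle\langle x_k|x_l\rangle
  =\sum_{k,l}\langle v|S_{kl}R_l|v\rangle=\langle v|K|v\rangle,\\
\Rea\Tr\rho LB
 &=N^2+\sum_i s_i\sum_k\langle x_k|\rho_{,i}|x_k\rangle
  =N^2+\sum_i s_i\langle v|\rho^N_{,i}|v\rangle,\\
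\Tr\rho L^2&=N^2+s^\top Hs .
\end{align*}
Therefore
\begin{equation}
\langle v|Q(s)|v\rangle=\Tr\rho\,(B-L)^2\ge0 .
\label{square}
\end{equation}

\subsection{Pure states}\label{pure}

Let $\rho=|\psi\rangle\langle\psi|$, and choose the phase of $v$ so that
$\langle\psi^{\otimes N}|v\rangle=1$. Splitting each factor
$\mathbb C^d$ into $\mathbb C\psi\oplus\psi^\perp$ gives
\[
v=\psi^{\otimes N}
 +\sum_k\psi\otimes\dots\otimes a_k\otimes\dots\otimes\psi+\cdots,
\qquad a_k\perp\psi,
\]
where each omitted term has at least two factors in $\psi^\perp$. The
product vector $w=(\psi+a_1)\otimes\dots\otimes(\psi+a_N)$ differs from
$v$ only in such terms, and every $R_l$ annihilates them. Now $K$,
$\rho^N$ and $\rho^N_{,i}$ are all sums of operators of the form $AR_l$,
so $Q(s)(v-w)=0$. Since $Q(s)$ is Hermitian, (\ref{square}) yields
$\langle v|Q(s)|v\rangle=\langle w|Q(s)|w\rangle\ge0$. This proves the
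lemma.

\subsection{Summing over the outcomes}\label{sum}

Under the hypothesis of either theorem, $M_\xi$ is a sum of operators
$|v\rangle\langle v|$ to which the lemma applies. So
$\Tr M_\xi Q(s)\ge0$ for all $s$. Take $s_\xi=H^{-1}\nabla p_\xi/p_\xi$,
or $s_\xi=0$ if $p_\xi=0$. Then
\begin{equation}
0\le\Tr M_\xi Q(s_\xi)
 =\Tr M_\xi K-N^2p_\xi
  -\frac{\nabla p_\xi^\top H^{-1}\nabla p_\xi}{p_\xi},
\label{one}
\end{equation}
the last term being absent if $p_\xi=0$. Summing over $\xi$ and using
(\ref{trK}) gives
\[
\Tr H^{-1}I^N\le\Tr K-N^2=N(d-1).
\]
Theorems I and II are proved.\hfill$\square$

\medskip

The proof is the same for an arbitrary outcome space. Let $M_\xi$ be the
density of the POVM with respect to the finite measure $\Tr M(\cdot)$, and
read nonentangled as a condition on $M(E)$ for every event $E$. The lemma
gives $\Tr M(E)Q(s)\ge0$ for all $E$. Hence for almost every $\xi$ we have
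$\Tr M_\xi Q(s)\ge0$ for all rational $s$, and so for all $s$. One then
integrates (\ref{one}).

\subsection{Attaining and violating the bound}\label{sharp}

The equality in (\ref{one}) holds for every POVM, so that always
\begin{equation}
N(d-1)-\Tr H^{-1}I^N=\sum_\xi\Tr M_\xi Q(s_\xi).
\label{slack}
\end{equation}
Suppose that the model has the maximal number of parameters: $m=d^2-1$
with $\rho$ invertible, or $m=2d-2$ with $\rho$ pure. The form
$\Rea\Tr\rho AA'$ on Hermitian matrices then has rank $m+1$, so
$\openone,\lambda_1,\dots,\lambda_m$ are a basis modulo its null space.
In the expansion of $B$ the coefficient of $\openone$ is $\Tr\rho B=N$.
Thus some $s$ makes (\ref{square}) vanish.

When $p_\xi>0$, the vector $s_\xi$ minimizes $\Tr M_\xi Q(s)$.
Consequently an element $M_\xi=|v\rangle\langle v|$ with $p_\xi>0$
contributes zero to (\ref{slack}), provided that $v$ is a product vector or
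$\rho$ is pure. A POVM made of such elements gives equality in
(\ref{central}).

For Theorem III we use the example of \cite{GM}. Take $N=d=2$ and
$\rho=(\openone+\theta\cdot\sigma)/2$ at $\theta=0$, where
$K=\openone+S_{12}$. The POVM consists of the singlet projector and the
six operators $\frac12P\otimes P$, with $P$ an eigenprojector of a Pauli
matrix. These six contribute zero to (\ref{slack}). The singlet is
annihilated by $K$ and has $p_\xi=1/4$ and $\nabla p_\xi=0$, so it
contributes $-1$. Hence $\Tr H^{-1}I^2=3>2$.\hfill$\square$

\subsection{Comparison with other proofs}\label{Comp}

The closest earlier proof is Lemma 8 of Yamagata \cite{Yamagata}, which
treats one copy. Its method has recently been applied to other models,
including states that are not of full rank \cite{Yamagata26}. The use of
the form $\Rea\Tr\rho AA'$, with $\openone$ adjoined to the $\lambda_i$,
is taken from there. For $N=1$, (\ref{square}) is the square that
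underlies Bessel's inequality, and we claim no improvement in that case.
The one-copy inequality is also discussed by Zhu \cite{Zhu}.

For general $N$, the shortest route known to us from the literature has
three parts. The first is Yamagata's bound. The second is the argument of
\cite{GM} for nonentangled measurements: refine the POVM, use monotonicity
of the Fisher information, show that the cross terms between copies
cancel, and bound each remaining term by the one-copy result. The third is
an independent treatment of pure states, by the calculation in \cite{GM}
or by a reduction of the $N$-copy model to one copy, as in Matsumoto's
theory \cite{Matsumoto}.

In the present proof the first two parts are replaced by the one expansion
(\ref{square}), of about the length of the first part alone. The third
part requires no further estimate. This is possible because every term of
$K$ applies $\rho$ to all particles but one, which is what allows the
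substitution of $w$ for $v$. As far as we know, the identity
(\ref{square}) for general $\rho$ and $N$, and this substitution, are new.

Several ingredients have precedents. Certifying a Cram\'er-Rao bound by
an operator inequality for each value of a vector such as $s$ is the idea
of Hayashi's linear programming duality \cite{Hayashi,HayashiOuyang}.
Sums of one-particle marginals, like $B$, appear in bounds for collective
measurements \cite{ZhuHayashi,CLL,KLMR}. In particular, Keskin {\it et
al.}\ \cite{KLMR} bound the square of such a sum by an expression linear
in the POVM element and then add over outcomes.

Finally, one special case of the lemma is a known entanglement criterion.
Take $\rho=\openone/d$, and let the $\rho_{,i}$ be an orthonormal basis of
the traceless Hermitian matrices. Let $G_i$ be the sum of $\rho_{,i}$
acting on each of the $N$ particles. Then
$d^{N-1}Q(s)=\sum_i(G_i-s_i)^2-N(d-1)$, and the lemma becomes the
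$\mathrm{su}(d)$ variance inequality for separable states
\cite{HofmannTakeuchi,Vitagliano}.

\section{Conclusions and open questions}

Both cases of the Gill--Massar inequality follow from the identity
(\ref{square}) and the trace (\ref{trK}). The later parts of \cite{GM}
extend the bound to biased estimators, using (\ref{central}) as an input,
and construct optimal measurements for qubits. We have not reproved those
results.

The only property of the measurement that the proof uses is
$\Tr M_\xi Q(s)\ge0$. A measurement can therefore exceed the bound only if
one of the operators $Q(s)$ witnesses the entanglement of one of its
elements. We do not know whether the bound holds for all POVMs whose
elements have positive partial transposes. Nor does the argument give the
sharp constant for arbitrary collective measurements on mixed states,
which for $N=2$ and states of full rank is $3(d-1)$ \cite{ZhuHayashi}.

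\end{document}
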